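\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1.}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ylin}{Y_{\mathrm{lin}}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dH}{\mathsf{d}_{\mathrm{H}}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
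\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sv}{sv}

\title{Gaussian Equivalence for Self-Attention with General Inputs:\\
Bulk, Outliers, and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian equivalence describes the singular values of a randomly initialized softmax attention matrix by a linear model. So far it has been proved for orthonormal tokens and proportional dimensions. In this work, we prove it for every deterministic sequence of $\ell$ normalized tokens whose Gram matrix has norm $o(\sqrt\ell)$, and for every head dimension growing faster than $\sqrt\ell$. The linear model contains one correlated Gaussian matrix for each Hadamard power of the Gram matrix. It determines the bulk and, up to an error negligible against its norm, the position of every outlier. The bulk equivalence extends to unequal token norms and to the causal mask. We further show that both conditions are sharp: the equivalence can fail when either quantity is of order $\sqrt\ell$. The proof has two ingredients: an exact Hermite expansion given the keys, and a decomposition of its terms into creation and annihilation operators, which needs no independence between tokens.
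\end{abstract}

\section{Introduction}
Self-attention \cite{vaswani} mixes a sequence of tokens through a row-stochastic matrix, and the singular values of this matrix are tied to rank collapse at initialization \cite{saada}. Hayase, Collins and Karakida \cite{hck} determined their bulk distribution at a fixed inverse temperature. They showed that the rescaled attention matrix has the same limiting law as a multiple of the score matrix plus a matrix of independent Gaussian noise.

Their theorem assumes that the input matrix satisfies $XX^\top=I$, and that the context length $\ell$, the embedding dimension $d$ and the head dimension are proportional. This excludes repeated tokens, correlated tokens, and every context longer than $d$. The extension to general $X$ is left open in \cite[Section~6.2]{hck}. The difficulty is that correlated tokens make both the rows and the columns of the attention matrix dependent, even after conditioning on the keys or on the queries.

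We prove Gaussian equivalence for normalized tokens under the sole condition
\[
\|XX^\top\|\ll\sqrt\ell\ll\text{head dimension}
\]
(Theorem~\ref{thm:main}). Individual correlations may be as large as one, and well-spread tokens may form a context of any length $o(d^2)$. Independent noise is no longer the correct model: the Hermite component of degree $k$ has to be replaced by Gaussian noise whose row and column covariances are the $k$-th Hadamard power of $XX^\top$. The equivalence also locates the outliers, which correlated tokens can create. The scale $\sqrt\ell$ cannot be improved on either side (Theorem~\ref{thm:sharp}). For the bulk we also treat unequal token norms and the causal mask (Theorem~\ref{thm:mask}). The inverse temperature is fixed throughout.

\subsection{Related Work}
\paragraph{Spectra of attention matrices}
Two extensions of \cite{hck} are closest to this paper. Jerschow \cite{jerschow} proved that the leading non-Perron singular values converge in probability to the bulk edge. Hayase and Karakida \cite{hk} proved bulk equivalence for multi-head attention with value and output projections. Both keep orthonormal inputs and proportional dimensions, and both use that the rows are then independent given the keys. We follow them in conditioning on the keys, and we follow \cite{jerschow} in removing the Perron direction on both sides. We consider a single head.

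\paragraph{Nonlinear random matrices}
Gaussian equivalence for entrywise functions of a product of two i.i.d.\ matrices goes back to \cite{pw,bp}. Deterministic data are allowed on one side of the product in \cite{llc,wwf}, where the other side still supplies independent rows. Orthogonally invariant matrices are treated in \cite{sw}, and a class of matrices with nonlinearly correlated entries in \cite{bdm}. For inner-product kernels, the component of degree $k$ is known to become critical when the sample size is the $k$-th power of the dimension \cite{ly}. Our two counterexamples are degree-two effects of this kind.

\paragraph{Free probability and creation operators}
The comparison of a Gaussian matrix with an operator-valued semicircular element was developed in \cite{bbvh}. Norm bounds for polynomial random matrices in terms of tensor flattenings appear in \cite{blnvh}. Splitting a Gaussian matrix into creation and annihilation parts is the method of \cite{fock}, and Toeplitz relations are used to prove strong convergence in \cite{kikuchi,gke,shl}. Appendix~\ref{app:chaos} adapts these ideas to Hermite components of growing degree and proves the estimates we need.

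\section{Preliminaries}
Let $X\in\R^{\ell\times d}$ be deterministic, with rows $x_1,\dots,x_\ell$ of norm at most $1$. We call the tokens \emph{normalized} if every $\|x_i\|=1$. The dimension $d$ and the head dimension $p=d_{\mathrm{qk}}$ are arbitrary functions of $\ell$, and all limits are taken as $\ell\to\infty$. Let $W^Q,W^K$ be independent $d\times p$ standard Gaussian matrices, that is, matrices with i.i.d.\ $\mathcal N(0,1)$ entries. For a fixed $\beta>0$, set
\begin{equation}
S=\frac{XW^Q(W^K)^\top X^\top}{\sqrt p},\qquad
A_{ij}=\frac{e^{\beta S_{ij}}}{\sum_{j'}e^{\beta S_{ij'}}}.
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the entrywise product, and
\begin{equation}
\Sigma=XX^\top,\qquad \lambda=\max(1,\|\Sigma\|),\qquad \rho=\sqrt{\lambda+\ell/p}.
\end{equation}
Note that $\sum_j\Sigma_{ij}^2\le\lambda$, and hence $\sum_j|\Sigma_{ij}|\le\sqrt{\lambda\ell}$. Put $u=(1,\dots,1)^\top/\sqrt\ell$, $\Pi=I-uu^\top$ and $A^\perp=A-uu^\top$.

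\begin{definition}
For $Y\in\R^{\ell\times\ell}$, let $s_1(Y)\ge\dots\ge s_\ell(Y)$ be the singular values and $\sv(Y)$ the set they form. Let $\nu_Y=\ell^{-1}\sum_i\delta_{s_i(Y)^2}$, with $q$-th moment $m_q(\nu_Y)$. We compare bulks by
\[
\dist(Y,Y')=\sup_f\Big|\frac1\ell\sum_i\big(f(s_i(Y))-f(s_i(Y'))\big)\Big|,
\]
where $f:[0,\infty)\to[0,1]$ is nondecreasing and $1$-Lipschitz. We compare sets by the Hausdorff distance $\dH$.
\end{definition}

If $\dist(Y,Y')\to0$ and $\nu_{Y'}$ converges weakly, then $\nu_Y$ has the same limit. Mirsky's inequality and interlacing give
\begin{equation}\label{eq:dist}
\dist(Y,Y')\le\min\big\{\|Y-Y'\|_F/\sqrt\ell,\ \rank(Y-Y')/\ell\big\}.
\end{equation}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(\ell^{-a})$ for every $a$. We write $\xi=o(a_\ell)$ w.o.p.\ if $|\xi|\le\delta a_\ell$ w.o.p.\ for every $\delta>0$. By Borel--Cantelli, such bounds hold almost surely, however the different sizes are coupled. We use the following standard facts \cite{bhatia,ps,lt,janson}.
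\begin{itemize}
\item[(F1)] If $M\succeq0$, then $\|M\circ N\|\le(\max_iM_{ii})\|N\|$. In particular $\|\Sigma^{\circ k}\|\le\lambda$ for $k\ge1$.
\item[(F2)] For $\ell\times\ell$ matrices $M,N\succeq0$, we have $\|M^{1/2}-N^{1/2}\|^2\le\|M-N\|$ and $\|M^{1/2}-N^{1/2}\|_F^2\le\sqrt\ell\,\|M-N\|_F$.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector differs from its mean, or median, by more than $t$ with probability at most $2e^{-t^2/2}$. For a standard Gaussian matrix $W$, we have $\E\|MWN\|\le\|M\|\|N\|_F+\|M\|_F\|N\|$ and $\E\|MWN\|_F^2=\|M\|_F^2\|N\|_F^2$.
\item[(F4)] A polynomial $\xi$ of degree $m$ in Gaussian variables satisfies $\|\xi\|_{L^r}\le(r-1)^{m/2}\|\xi\|_{L^2}$ for $r\ge2$. Thus, if $m=o(\log\ell)$, then $|\xi|\le\ell^\eps\|\xi\|_{L^2}$ w.o.p.\ for each $\eps>0$.
\end{itemize}

\section{Gaussian Equivalence}
Put $b_k=\beta^k/\sqrt{k!}$. Let $W_2,W_3,\dots$ be independent $\ell\times\ell$ standard Gaussian matrices, independent of $(W^Q,W^K)$. Define
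\begin{equation}\label{eq:ylin}
\Ylin=\frac{\beta S}{\sqrt\ell}+\frac1{\sqrt\ell}\sum_{k\ge2}b_k\,(\Sigma^{\circ k})^{1/2}\,W_k\,(\Sigma^{\circ k})^{1/2}.
\end{equation}
We work in the regime
\begin{equation}\label{eq:regime}
\rho^2=o(\sqrt\ell),\qquad\text{that is,}\qquad \frac{\|XX^\top\|}{\sqrt\ell}\to0\quad\text{and}\quad\frac p{\sqrt\ell}\to\infty.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the tokens are normalized and that \eqref{eq:regime} holds. Then, almost surely:
\begin{itemize}
\item[(i)] $s_1(A)\to1$.
\item[(ii)] $\dist(\sqrt\ell A,\Ylin)\to0$. If $\rho$ is bounded, then also $m_q(\nu_{\sqrt\ell A^\perp})-m_q(\nu_{\Ylin})\to0$ for every $q$.
\item[(iii)] The non-Perron singular values satisfy
\[
\dH\big(\{0\}\cup\{\sqrt\ell\,s_i(A):i\ge2\},\ \sv(\Pi\Ylin\Pi)\big)=o(\rho),
\]
and $\sqrt\ell\,s_{i+1}(A)-s_i(\Pi\Ylin\Pi)=o(\rho)$ for every fixed $i\ge1$.
\end{itemize}
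\end{theorem}

We prove this in Section~\ref{sec:proof}. If $XX^\top=I$ and the dimensions are proportional, then $\rho$ is bounded and the series in \eqref{eq:ylin} is $(e^{\beta^2}-1-\beta^2)^{1/2}$ times one standard Gaussian matrix. In that case (i) and (ii) are the main theorem of \cite{hck}. The linear model then has no outliers \cite[Section~4.6]{hck}, so (iii) gives the edge theorem of \cite{jerschow}.

\begin{remark}[The scale $\rho$]
The error in (iii) is $o(1)$ when $\|XX^\top\|$ and $\ell/p$ are bounded. In general, $\rho$ is the order of $\|\Ylin\|$. The upper bound is in Lemma~\ref{lem:linear}. Conversely, $\E SS^\top=\ell\Sigma$ and $\rank S\le p$, so Jensen's inequality gives $\E\|\Ylin\|^2\ge\beta^2\max(\lambda,\ell/p)$.
\end{remark}

Neither half of \eqref{eq:regime} can be relaxed to the critical order.

\begin{theorem}\label{thm:sharp}
In each of the following cases the tokens are normalized, but $\dist(\sqrt\ell A,\Ylin)$ does not tend to zero in probability.
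\begin{itemize}
\item[(a)] $\ell=m^2$, $d=2m$, $p/\sqrt\ell\to\infty$, and the tokens are $(e_{a_1}+e_{m+a_2})/\sqrt2$ for $1\le a_1,a_2\le m$, where $(e_a)$ is the standard basis. Here $\|XX^\top\|=\sqrt\ell$.
\item[(b)] $X=I_\ell$ and $p=\lceil c\sqrt\ell\rceil$, for a sufficiently small constant $c=c(\beta)>0$.
\end{itemize}
\end{theorem}

Unequal norms and masking introduce a deterministic profile. Let the mask be either $\mathsf m_{ij}=1$ or $\mathsf m_{ij}=\mathbf 1_{\{j\le i\}}$, and set
\[
A^{\mathsf m}_{ij}=\frac{\mathsf m_{ij}e^{\beta S_{ij}}}{\sum_{j'}\mathsf m_{ij'}e^{\beta S_{ij'}}},\qquad
\Omega_{ij}=\frac{\ell\,\mathsf m_{ij}e^{\beta^2\Sigma_{ii}\Sigma_{jj}/2}}{\sum_{j'}\mathsf m_{ij'}e^{\beta^2\Sigma_{ii}\Sigma_{j'j'}/2}}.
\]

\begin{theorem}\label{thm:mask}
If $\|x_i\|\le1$ for all $i$ and \eqref{eq:regime} holds, then $\dist(\sqrt\ell A^{\mathsf m},\Omega\circ\Ylin)\to0$ almost surely.
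\end{theorem}

Any other constant bound on the norms can be absorbed into $\beta$. Finally, weak correlations lead back to independent noise.

\begin{cor}\label{cor:weak}
In the setting of Theorem~\ref{thm:main}, suppose that $\sum_{i\ne j}\Sigma_{ij}^4=o(\ell)$. Put $\theta=e^{\beta^2}-1-\beta^2$, and let $W$ be the standard Gaussian matrix $\theta^{-1/2}\sum_{k\ge2}b_kW_k$. Then almost surely
\[
\dist\big(\sqrt\ell A,\ (\beta S+\sqrt\theta\,W)/\sqrt\ell\big)\to0.
\]
If also $\min(d,p)=o(\ell)$, then $\nu_{\sqrt\ell A}$ converges almost surely to the Marchenko--Pastur law on $[0,4\theta]$.
\end{cor}

\section{Equivalent Random Matrix Models}
The proof passes through the models in Table~\ref{tab:models}. Given the keys, the scores are jointly Gaussian, so the exponential has an exact Hermite expansion. We remove the normalizer, replace each nonlinear Hermite component by a Gaussian matrix with the same covariance, and then remove the keys from that covariance.

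\begin{table}[ht]
\centering
\caption{The chain of models. Here $\Gamma$ is the Gram matrix of the keys.}\label{tab:models}
\begin{tabular}{cll}
\toprule
Notation & Step leading to the model & Justification\\
\midrule
$\sqrt\ell A$ & softmax attention & \\
$Y$ & remove the normalizer and the Perron mode & \eqref{eq:factor}\\
$Y^{(n)}$ & truncate the Hermite expansion at degree $n$ & Lemma~\ref{lem:trunc}\\
$\wt Y^{(n)}$ & make the components Gaussian & Proposition~\ref{prop:chaos}\\
$\Ylin$ & replace $\Gamma^{\circ k}$ by $\Sigma^{\circ k}$ for $k\ge2$ & Lemma~\ref{lem:linear}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Fluctuation of the Keys}
Let $K=XW^K$, let $\kappa_1,\dots,\kappa_\ell$ be the rows of $K/\sqrt p$, and let $\Gamma=KK^\top/p$.

\begin{lemma}[Keys]\label{lem:keys}
If $\rho^2=O(\sqrt\ell)$, then w.o.p.
\begin{equation}\label{eq:keys1}
\max_{i,j}|\Gamma_{ij}-\Sigma_{ij}|\le\frac{\log\ell}{\sqrt p},\qquad\|\Gamma\|\le5\rho^2.
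\end{equation}
Under \eqref{eq:regime}, for each fixed $k\ge2$, w.o.p.
\begin{equation}\label{eq:keys2}
\|\Gamma^{\circ k}-\Sigma^{\circ k}\|_F=o(\sqrt\ell)\quad\text{and, for normalized tokens,}\quad\|\Pi(\Gamma^{\circ k}-\Sigma^{\circ k})\Pi\|=o(\rho^2).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:keys}. By a diagonal argument, there are sets of key matrices, of overwhelming probability, on which these bounds hold uniformly. Through Section~\ref{sec:mask} we condition on an arbitrary sequence of keys from these sets. Since the sequence is arbitrary, whatever holds w.o.p.\ conditionally also holds w.o.p.\ unconditionally. For large $\ell$ we have $\Gamma_{jj}\le2$, so (F1) gives $\|(\Gamma/2)^{\circ k}\|\le4\rho^2$ for all $k\ge1$.

\subsection{Hermite Expansion and the Normalizer}
The score $S_{ij}=x_i^\top W^Q\kappa_j$ is now Gaussian with variance $\varsigma_{ij}^2=\Sigma_{ii}\Gamma_{jj}\le2$. Let $h_k$ be the orthonormal Hermite polynomials, and put
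\[
F_{ij}=e^{\beta S_{ij}-\beta^2\varsigma_{ij}^2/2},\qquad
(Y_k)_{ij}=\frac{\varsigma_{ij}^k\,h_k(S_{ij}/\varsigma_{ij})}{\sqrt\ell},\qquad
Y=\sum_{k\ge1}b_kY_k,\qquad Y^{(n)}=\sum_{k=1}^nb_kY_k,
\]
with $(Y_k)_{ij}=0$ if $\varsigma_{ij}=0$. Then $Y_1=S/\sqrt\ell$ and
\begin{equation}\label{eq:cov}
F/\sqrt\ell=\sqrt\ell\,uu^\top+Y,\qquad
\E\,(Y_k)_{ij}(Y_l)_{i'j'}=\delta_{kl}\,\Sigma_{ii'}^k\Gamma_{jj'}^k/\ell.
\end{equation}
Let $t_n=\sum_{k>n}2^{k/2}b_k$, which tends to zero. As in \cite{hck}, we also use a slowly growing degree,
\[
n_\ell=\lceil4\log\ell/\log\log\ell\rceil.
\]

\begin{lemma}[Truncation]\label{lem:trunc}
Assume $\rho^2=O(\sqrt\ell)$. Fix $\eps>0$ and $n\ge0$, and let $w$ be a deterministic $\ell\times\ell$ matrix with uniformly bounded entries. Then w.o.p.
\begin{align}
\|Y-Y^{(n_\ell)}\|_F&\le1/\ell,\label{eq:tail}\\
\max_i\Big|\frac1\ell\sum_jw_{ij}(F_{ij}-1)\Big|&\le\rho\,\ell^{-1/2+\eps},\label{eq:rows}\\
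\|w\circ(Y-Y^{(n)})\|_F/\sqrt\ell&\le t_n\|w\|_F/\ell+o(1).\label{eq:frob}
\end{align}
\end{lemma}

\begin{proof}
By (F4), for fixed $r$ each entry of $Y-Y^{(n_\ell)}$ has $L^r$ norm at most $\ell^{-1/2}\sum_{k>n_\ell}b_k(2r)^{k/2}=\ell^{-5/2+o(1)}$. So all entries are at most $\ell^{-2}$ in absolute value w.o.p., which gives \eqref{eq:tail}. We may therefore replace $Y$ by $Y^{(n_\ell)}$ in the other two claims.

After this replacement, the average in \eqref{eq:rows} is a centered polynomial of degree at most $n_\ell$. By \eqref{eq:cov}, its variance is $O(\ell^{-1}\sum_kb_k^2\|\Gamma^{\circ k}\|)=O(\rho^2/\ell)$. Now apply (F4).

For jointly standard normal $\chi,\chi'$ with correlation $c$, the Hermite expansion gives $|\Cov(f(\chi),f(\chi'))|\le|c|\,\E f(\chi)^2$. Take $f=h_k^2$ and use $\E h_k(\chi)^4\le9^k$. This yields
\[
|\Cov((Y_k)_{ij}^2,(Y_k)_{i'j'}^2)|\le36^k|\Sigma_{ii'}|/\ell^2.
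\]
Hence $\|w\circ Y_k\|_F^2/\ell$ has variance $O(36^k\sqrt{\lambda/\ell})\le\ell^{-1/4+o(1)}$ for $k\le n_\ell$. Its mean is at most $2^k\|w\|_F^2/\ell^2$. By (F4), w.o.p.\ it exceeds this bound by at most $\ell^{-1/10}$ for all $k\le n_\ell$. Taking square roots and summing with weights $b_k$ proves \eqref{eq:frob}.
\end{proof}

For normalized tokens, put $c_j=e^{\beta^2(\Gamma_{jj}-1)/2}$, so that $A_{ij}=F_{ij}c_j/\sum_{j'}F_{ij'}c_{j'}$. Since $F_{ij}>0$ and $p^{-1/2}\le\rho/\sqrt\ell$, the bounds \eqref{eq:keys1} and \eqref{eq:rows} give diagonal matrices $D_1,D_2$ such that, w.o.p.,
\begin{equation}\label{eq:factor}
\sqrt\ell A=D_1(\sqrt\ell\,uu^\top+Y)D_2,\qquad\|D_1-I\|+\|D_2-I\|=O(\rho\,\ell^{-1/2+\eps}).
\end{equation}
Here $D_2=\diag(c_j)$. By \eqref{eq:frob} we have $\|F\|_F=O(\ell)$. Thus \eqref{eq:dist} yields
\begin{equation}\label{eq:AtoY}
\dist(\sqrt\ell A,Y)=o(1)\quad\text{w.o.p., whenever }\rho^2=O(\sqrt\ell).
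\end{equation}

\subsection{Gaussian Equivalence for Hermite Components}
Let $E,E'$ be Euclidean spaces with fixed orthonormal bases, and let $g$ be a standard Gaussian vector in $E\otimes E'$. For a symmetric tensor $f\in(E\otimes E')^{\otimes k}$, let $I_k(f)$ be the normalized Wiener integral. It is the linear map determined by $I_k(\xi^{\otimes k})=h_k(\langle\xi,g\rangle)$ for unit vectors $\xi$. If $v\in E^{\otimes k}$ and $v'\in E'^{\otimes k}$ are symmetric, we regard $v\otimes v'$ as a symmetric tensor in $(E\otimes E')^{\otimes k}$.

Let $V$ be a matrix whose columns $v_1,\dots,v_\ell$ are symmetric $k$-tensors. For $0\le s\le k$, its \emph{flattening} $V^{[s]}$ has the same entries as $V$. The rows are indexed by $s$ of the tensor indices, and the columns by the other $k-s$ indices together with $i$. Thus $\|V^{[0]}\|=\|V\|_F$ and $V^{[k]}=V$.

\begin{definition}
A \emph{chaos matrix} of degree $n$ with parameters $1\le\sigma\le\omega\le\sqrt\ell$ is a finite sum of terms
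\[
Z_{ij}=\frac1{\sqrt\ell}\sum_\tau\zeta_\tau\,I_{k_\tau}(v_{\tau,i}\otimes v'_{\tau,j}),\qquad1\le k_\tau\le n,\qquad\sum_\tau|\zeta_\tau|=O(1),
\]
with real coefficients, such that each of the matrices $V_\tau=(v_{\tau,i})_i$ and $V'_\tau=(v'_{\tau,j})_j$ satisfies
\begin{equation}\label{eq:flat}
\|V\|_F\le\sqrt\ell,\qquad\|V\|\le\sigma,\qquad\|V^{[s]}\|\le\omega\quad(1\le s\le k_\tau).
\end{equation}
For $D\ge n$, put $\Theta_D=1+\sum_\tau|\zeta_\tau|(18D)^{k_\tau/2}/\sqrt{k_\tau!}$.
\end{definition}

The bounds \eqref{eq:flat} survive multiplication of $V$ on the right by a contraction. So $PZP'$ is again a chaos matrix for deterministic projections $P,P'$. Set
\[
q_\ell=\lceil\log\ell\,\sqrt{\log\log\ell}\,\rceil,\qquad D_\ell=3q_\ell n_\ell=o(\log^2\ell).
\]

\begin{prop}[Comparison]\label{prop:chaos}
Let $Z,\wt Z$ be chaos matrices with the same parameters, whose entries have the same covariances.
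\begin{itemize}
\item[(a)] If their degrees and numbers of terms are bounded and $\omega^2=o(\sqrt\ell)$, then $\dist(Z,\wt Z)=o(1)$ w.o.p.
\item[(b)] If both have degree $n_\ell$ and $\Theta_{D_\ell}=\ell^{o(1)}$, and $\sigma=\omega=O(\ell^{1/4})$, then $\|Z\|=O(\sigma)$ and $\dH(\sv(Z),\sv(\wt Z))=o(\sigma)$ w.o.p.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:chaos}. To apply it, observe that
\[
(Y_k)_{ij}=2^{k/2}\ell^{-1/2}I_k\big(x_i^{\otimes k}\otimes(\kappa_j/\sqrt2)^{\otimes k}\big).
\]
For $v_i=x_i^{\otimes k}$ and $s\ge1$ we have $V^{[s]}(V^{[s]})^\top\preceq\sum_ix_i^{\otimes s}(x_i^{\otimes s})^\top$, and the last matrix has norm $\|\Sigma^{\circ s}\|\le\lambda$. The same argument applies to the vectors $\kappa_j/\sqrt2$. So \eqref{eq:flat} holds with $\sigma=\omega=2\rho$.

The Gaussian counterparts are $\wt Y_1=Y_1$ and
\[
\wt Y_k=\ell^{-1/2}(\Sigma^{\circ k})^{1/2}W_kO_k(\Gamma^{\circ k})^{1/2}\quad(k\ge2),\qquad\wt Y^{(n)}=\sum_{k=1}^nb_k\wt Y_k,
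\]
where the $O_k$ are orthogonal matrices that may depend on the keys. They have the covariances \eqref{eq:cov}. Take $E=\R^d\oplus(\R^\ell)^{n-1}$ and $E'=\R^p\oplus(\R^\ell)^{n-1}$, and let $W^Q,W_2,\dots,W_n$ be the diagonal blocks of $g$. Then $\wt Y_k$ is a term with $k_\tau=1$ and coefficient $2^{k/2}$, and it also satisfies \eqref{eq:flat} with $\sigma=\omega=2\rho$.

\subsection{Removing the Keys from the Noise}

\begin{lemma}[Linear model]\label{lem:linear}
Assume \eqref{eq:regime}. The following hold w.o.p.
\begin{itemize}
\item[(a)] $\|\Ylin\|=O(\rho)$. For $w$ as in Lemma~\ref{lem:trunc}, $\|w\circ\Ylin\|_F/\sqrt\ell\le t_0\|w\|_F/\ell+o(1)$.
\item[(b)] If all $O_k=I$ and $n\ge1$ is fixed, then $\|\wt Y^{(n)}-\Ylin\|_F/\sqrt\ell\le t_n+o(1)$.
\item[(c)] For normalized tokens and suitable $O_k$, $\|\Pi(\wt Y^{(n_\ell)}-\Ylin)\Pi\|=o(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
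Each matrix in the statement is centered Gaussian, and its covariance operator on $\R^{\ell\times\ell}$ has norm $O(\rho^4/\ell)$. By (F3), its operator and Frobenius norms are within $o(\rho)$ of their means w.o.p. So it suffices to bound the means.

Write \eqref{eq:ylin} as $\sum_{k\ge1}b_kY_k^{\mathrm{lin}}$, with $Y_1^{\mathrm{lin}}=Y_1$. The entries of $Y_k^{\mathrm{lin}}$ have variance at most $2^k/\ell$, and (F3) gives
\begin{equation}\label{eq:dominate}
\E\|Y_k^{\mathrm{lin}}\|+\E\|\wt Y_k\|\le8\cdot2^{k/2}\rho.
\end{equation}
This proves (a), and bounds the contribution of $k>n$ to (b) by $t_n$. For fixed $k\ge2$, (F2) and \eqref{eq:keys2} give $\|(\Gamma^{\circ k})^{1/2}-(\Sigma^{\circ k})^{1/2}\|_F=o(\sqrt\ell)$. By (F3), $\E\|\wt Y_k-Y_k^{\mathrm{lin}}\|_F=o(\sqrt\ell)$, which proves (b).

For (c), use polar decompositions to choose orthogonal $O_k',O_k$ with
\[
(\Sigma^{\circ k})^{1/2}\Pi=O_k'(\Pi\Sigma^{\circ k}\Pi)^{1/2},\qquad O_k(\Gamma^{\circ k})^{1/2}\Pi=O_k'(\Pi\Gamma^{\circ k}\Pi)^{1/2}.
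\]
For fixed $k$, these two matrices differ by $o(\rho)$ in operator norm and $o(\sqrt\ell)$ in Frobenius norm, by (F2) and \eqref{eq:keys2}. Hence $\E\|(\wt Y_k-Y_k^{\mathrm{lin}})\Pi\|=o(\rho)$ by (F3). Sum over $k$, using \eqref{eq:dominate} for dominated convergence.
\end{proof}

\subsection{Proof of Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All bounds below hold w.o.p.

\emph{The bulk.} Fix $n$. Apply in turn \eqref{eq:AtoY}, \eqref{eq:frob}, Proposition~\ref{prop:chaos}(a) and Lemma~\ref{lem:linear}(b) along Table~\ref{tab:models}. This gives $\dist(\sqrt\ell A,\Ylin)\le2t_n+o(1)$. Since $n$ is arbitrary, the first claim of (ii) follows.

\emph{Interpolation.} Choose $O_k$ as in Lemma~\ref{lem:linear}(c). For $\vartheta\in[0,\pi/2]$, set
\[
Z_\vartheta=\Pi\Big(\beta Y_1+\cos\vartheta\sum_{k=2}^{n_\ell}b_kY_k+\sin\vartheta\sum_{k=2}^{n_\ell}b_k\wt Y_k\Big)\Pi.
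\]
These chaos matrices have the same covariances, and
\[
\Theta_{D_\ell}\le e^{6\beta\sqrt{D_\ell}}+t_0\sqrt{18D_\ell}=\ell^{o(1)}.
\]
By Proposition~\ref{prop:chaos}(b), the matrix $Y_1$ and the two sums over $k$ have norm $O(\rho)$. Hence $\|Y\|=O(\rho)$ by \eqref{eq:tail}, and $\vartheta\mapsto Z_\vartheta$ is $O(\rho)$-Lipschitz. Applying the proposition on a finite net of angles, we get for each $\delta>0$
\begin{equation}\label{eq:path}
\sup_{\vartheta,\vartheta'}\dH(\sv(Z_\vartheta),\sv(Z_{\vartheta'}))\le\delta\rho.
\end{equation}

We pass to individual singular values by continuity, as in exact separation arguments \cite{bs}. Suppose that $s_i(Z_{\pi/2})>s_i(Z_0)$. Every point between these two numbers equals $s_i(Z_\vartheta)$ for some $\vartheta$. By \eqref{eq:path}, it lies within $\delta\rho$ of one of $s_1(Z_0),\dots,s_i(Z_0)$. So the difference is at most $2i\delta\rho$, and the opposite case is symmetric. With \eqref{eq:tail} and Lemma~\ref{lem:linear}(c), we conclude for fixed $i$ that
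\begin{equation}\label{eq:edge}
\dH(\sv(\Pi Y\Pi),\sv(\Pi\Ylin\Pi))=o(\rho),\qquad s_i(\Pi Y\Pi)-s_i(\Pi\Ylin\Pi)=o(\rho).
\end{equation}

\emph{The Perron mode.} With respect to $\R u\oplus u^\perp$, write
\[
\sqrt\ell\,uu^\top+Y=\begin{pmatrix}a&r^\top\\c&Y_\perp\end{pmatrix}
=\begin{pmatrix}1&0\\c/a&I\end{pmatrix}
\begin{pmatrix}a&0\\0&Y_\perp-cr^\top/a\end{pmatrix}
\begin{pmatrix}1&r^\top/a\\0&I\end{pmatrix}.
\]
Here $a=\sqrt\ell+O(\rho)$, and $r,c,Y_\perp$ have norm $O(\rho)$. The outer factors are $I+o(1)$ in norm, as are $D_1,D_2$ in \eqref{eq:factor}. They change each singular value by a factor $1+o(1)$. Also $\|cr^\top/a\|=o(1)$. Therefore $s_1(A)=1+o(1)$ and
\[
\max_{1\le i<\ell}|\sqrt\ell\,s_{i+1}(A)-s_i(\Pi Y\Pi)|=o(\rho).
\]
Since $s_\ell(\Pi Y\Pi)=0$, this and \eqref{eq:edge} prove (i) and (iii).

\emph{Moments.} Let $\rho$ be bounded. By \eqref{eq:factor}, $\sqrt\ell A^\perp$ is the sum of $D_1YD_2$, which has norm $O(1)$, and a matrix of rank at most two and norm $O(\ell^\eps)$. For $\eps<1/(2q)$, its two largest singular values contribute $o(1)$ to $m_q$. Its other singular values, and those of $\Ylin$, are at most a constant $C$. Now test $\dist(\sqrt\ell A^\perp,\Ylin)\to0$ against a multiple of $\min(t,C)^{2q}$.
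\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Uniformly in $k\ge2$, we have $\|(\Sigma^{\circ k})^{1/2}-I\|_F\le\|\Sigma^{\circ k}-I\|_F=o(\sqrt\ell)$. By (F3), the matrices $\Ylin$ and $(\beta S+\sqrt\theta\,W)/\sqrt\ell$ differ by $o(\sqrt\ell)$ in Frobenius norm w.o.p. The last claim follows from $\rank S\le\min(d,p)$ and the Marchenko--Pastur theorem.
\end{proof}

\subsection{Unequal Norms and the Causal Mask}\label{sec:mask}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Fix $\delta>0$. Set the rows $i\le\delta\ell$ of $A^{\mathsf m}$ and $\Omega$ to zero, at a total cost of $2\delta$ in $\dist$. Then $\Omega_{ij}=\mathsf m_{ij}r_ie^{\beta^2\Sigma_{ii}\Sigma_{jj}/2}$ with $0\le r_i\le1/\delta$, and each remaining row of $\Omega$ has average $1$. By \eqref{eq:keys1} and \eqref{eq:rows}, $\ell A^{\mathsf m}_{ij}=(1+o(1))\Omega_{ij}F_{ij}$ uniformly in $i,j$. Since $\|F\|_F=O(\ell)$,
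\[
\dist(\sqrt\ell A^{\mathsf m},\ \Omega/\sqrt\ell+\Omega\circ Y)=o(1)\quad\text{w.o.p.}
\]

Partition the indices by rounding $(i/\ell,\Sigma_{ii},r_i)$ to a fine grid. This gives a block-constant matrix $\Omega'$ with $\|\Omega-\Omega'\|_F\le\delta\ell$. Its entries and its number of blocks are bounded by a constant $C_\delta$. By \eqref{eq:frob} and Lemma~\ref{lem:linear}(a), replacing $\Omega$ by $\Omega'$ in the last display and in $\Omega\circ\Ylin$ costs at most $(1+2t_0)\delta+o(1)$. The term $\Omega'/\sqrt\ell$ has bounded rank and can be dropped.

Next, replace $Y$ by $Y^{(n)}$ and $\Ylin$ by $\wt Y^{(n)}$, at a cost of $2C_\delta t_n+o(1)$. If $P_a$ are the coordinate projections of the partition, then $\Omega'\circ M=\sum_{a,c}\Omega'_{ac}P_aMP_c$. So $\Omega'\circ Y^{(n)}$ and $\Omega'\circ\wt Y^{(n)}$ satisfy the hypotheses of Proposition~\ref{prop:chaos}(a). Let $\ell\to\infty$, then $n\to\infty$, then $\delta\to0$.
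\end{proof}

\subsection{Sharpness of the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In both cases $\rho^2=O(\sqrt\ell)$, so \eqref{eq:factor} and \eqref{eq:AtoY} apply.

(a) \emph{The linear model.} Here $\Sigma^{\circ k}=2^{1-k}\Sigma+(1-2^{1-k})I$ and $\rank\Sigma\le2m$. Compress $\Ylin$ to $\ker\Sigma$. This shows that $\nu_{\Ylin}$ tends to the Marchenko--Pastur law on $[0,4\theta_*]$, where
\[
\theta_*=\sum_{k\ge2}b_k^2(1-2^{1-k})^2=2v^2+4v^3+v^4,\qquad v=e^{\beta^2/4}-1.
\]
This law has second moment $2\theta_*^2$.

\emph{The attention matrix.} We can write $W^Q(W^K)^\top/\sqrt p=GN$, where $N=(W^K(W^K)^\top/p)^{1/2}$ and $G$ is a $2m\times2m$ standard Gaussian matrix independent of $N$. Since $m=o(p)$, we have $\|N-I\|\to0$ in probability. Given $N$, the difference $S_{ij}-x_i^\top Gx_j$ is Gaussian with variance at most $\|N-I\|^2$. So the conditional mean square difference of the exponentials tends to zero, uniformly in $i,j$. By \eqref{eq:dist} and \eqref{eq:factor}, we may replace $\sqrt\ell A$ by the matrix with entries
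\[
\frac{e^{\beta x_i^\top Gx_j-\beta^2/2}}{\sqrt\ell}=\frac1{\sqrt\ell}\prod_{r,s\in\{1,2\}}\big(1+\xi^{rs}_{a_rc_s}\big),\qquad i=(a_1,a_2),\quad j=(c_1,c_2).
\]
The $\xi^{rs}_{ac}$ are independent copies of $e^{\beta\chi/2-\beta^2/8}-1$ with $\chi\sim\mathcal N(0,1)$. They have mean zero, variance $v$, and positive third moment.

Expand the product. A term that does not involve one of $a_1,a_2,c_1,c_2$ has rank at most $m$, and we drop it. Seven terms remain: those containing $\xi^{11}\xi^{22}$ or $\xi^{12}\xi^{21}$. Call their sum $T$. Its entries have variance $\theta_*/\ell$. In
\[
m_2(\nu_T)=\frac1\ell\sum_{i,i',j,j'}T_{ij}T_{i'j}T_{i'j'}T_{ij'},
\]
every monomial in the $\xi$'s has nonnegative expectation. We keep three disjoint families.
\begin{itemize}
\item The indices with $i=i'$, and with $j,j'$ differing in both coordinates, contribute $\theta_*^2+o(1)$.
\item The indices with $j=j'$, and with $i,i'$ differing in both coordinates, contribute the same.
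\item Take $i'=(a_1,a_2')$ and $j'=(c_1',c_2)$ with $a_2'\ne a_2$ and $c_1'\ne c_1$, and select the term $\xi^{11}\xi^{22}$ in all four factors. There are $(1+o(1))\ell^3$ such choices, and they contribute $v^4+o(1)$.
\end{itemize}
Thus $\liminf\E m_2(\nu_T)\ge2\theta_*^2+v^4$.

Moreover, $\E m_3(\nu_T)$ is bounded. By the triangle inequality for the Schatten norm, it suffices to consider one of the seven terms, say one containing $\xi^{11}\xi^{22}$. In the trace expansion, the indices of $\xi^{11}$ form a closed walk of length six. A nonzero expectation forces each edge to be repeated, so the walk has at most four vertices. The same holds for $\xi^{22}$. This leaves $O(m^8)$ bounded summands, with normalization $\ell^{-4}=m^{-8}$.

If $\dist(\sqrt\ell A,\Ylin)\to0$ in probability, then $\E\nu_T$ would converge to the above Marchenko--Pastur law. The third moment bound would give $\E m_2(\nu_T)\to2\theta_*^2$, a contradiction.

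(b) Since $\rank S=o(\ell)$, the law $\nu_{\Ylin}$ tends to the Marchenko--Pastur law on $[0,4\theta]$, with mean $\theta=\sum_{k\ge2}b_k^2$. Column $j$ of $Y_k$ is linear in $\kappa_j^{\otimes k}$, so $\rank Y^{(2)}\le p+p^2$. By \eqref{eq:AtoY}, $\dist(\sqrt\ell A,Y-Y^{(2)})\le c^2+o(1)$ w.o.p. Given keys satisfying \eqref{eq:keys1}, the identity \eqref{eq:cov} gives $\E m_1(\nu_{Y-Y^{(2)}})\to\theta-b_2^2$. If the equivalence held, testing against a multiple of $\min(t^2,4\theta)$ would give $\theta\le\theta-b_2^2+C(\beta)c^2$. This is false for small $c$.
\end{proof}

\section{Discussion}
\subsection{Outliers Created by the Input}
The absence of outliers in \cite{jerschow} does not persist for general inputs. Let $p$ be proportional to $\ell$, let one token occur a fixed number $r$ of times, and let distinct tokens be orthonormal. The bulk is that of \cite{hck}, since only $r$ rows and columns of $\Ylin$ are affected. However, $\Ylin$ has $r$ equal rows, of squared norm close to $e^{\beta^2}-1$ and asymptotically orthogonal to $u$. So $\ell s_2(A)^2\ge r(e^{\beta^2}-1)-o(1)$, which lies beyond the bulk edge for large $r$.

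\subsection{Beyond the Threshold}
Theorem~\ref{thm:sharp} shows that $o(\sqrt\ell)$ cannot be replaced by $O(\sqrt\ell)$ in \eqref{eq:regime}. It does not say that every input above the threshold violates the equivalence. Its first example consists of sums of a row embedding and a column embedding on a square grid. There the degree-two component contains a Kronecker product of two random matrices, whose spectrum is not determined by its covariance. Tokens with a common direction, for which $\|XX^\top\|$ has order $\ell$, are also outside our results.

\section{Conclusion}
Softmax attention admits a Gaussian equivalent for all inputs with $\|XX^\top\|\ll\sqrt\ell\ll p$, and both bounds are sharp. The input enters the noise through the Hadamard powers of its Gram matrix. For normalized tokens without a mask, the same model describes the outliers. The critical regime, outliers under the causal mask, and growing $\beta$ with correlated tokens are not treated here.

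\appendix
\section*{Supplementary Materials}

\section{Concentration of the Key Gram Matrix}\label{app:keys}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
Put $\Delta=\Gamma-\Sigma$. Each $\Delta_{ij}$ is an average of $p$ independent centered variables with bounded subexponential norm, and $p\ge c\sqrt\ell$. Bernstein's inequality gives the first bound in \eqref{eq:keys1}. By (F3), $\|K\|\le\sqrt{\lambda p}+2\sqrt\ell$ except with probability $2e^{-\ell/(2\lambda)}$, which gives the second. The same tail bounds show that, for fixed $r$, the $L^r$ norms of $\Delta_{ij}$, $\max_i\Gamma_{ii}$ and $\|\Gamma\|$ are $O(p^{-1/2})$, $O(1)$ and $O(\rho^2)$, respectively.

\emph{Frobenius norm.} For $k\ge2$ we have $|\Gamma_{ij}^k-\Sigma_{ij}^k|\le C_k(|\Sigma_{ij}\Delta_{ij}|+\Delta_{ij}^2+|\Delta_{ij}|^k)$. Hence
\[
\E\|\Gamma^{\circ k}-\Sigma^{\circ k}\|_F^2=O(\lambda\ell/p+\ell^2/p^2)=O(\rho^4)=o(\ell).
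\]
On the set where \eqref{eq:keys1} holds, this norm is a Lipschitz function of $W^K$ with constant $O(\rho\sqrt{\lambda/p})=O(\ell^{1/4})$. Extend it to all $W^K$ with the same constant. The extension has median $o(\sqrt\ell)$, and (F3) gives the first claim of \eqref{eq:keys2}.

\emph{Operator norm.} For normalized tokens, $\E\Delta_{ij}^2=(1+\Sigma_{ij}^2)/p$. The binomial expansion gives
\[
\E\Gamma_{ij}^k-\Sigma_{ij}^k=\mathbf 1_{\{k=2\}}/p+O(|\Sigma_{ij}|/p+p^{-3/2}).
\]
The projection $\Pi$ removes the constant term. The remainder is symmetric, with absolute row sums $O(\sqrt{\lambda\ell}/p+\ell p^{-3/2})=o(\rho^2)$.

For the fluctuation we use the Maurey--Pisier inequality \cite{pisier}. For a polynomial map $\Phi$ into a normed space and independent standard Gaussian vectors $g,g'$, it states that
\[
\E\|\Phi(g)-\E\Phi(g)\|^r\le(\pi/2)^r\,\E\|\nabla\Phi(g)\cdot g'\|^r.
\]
For $\Phi=\Gamma^{\circ k}$, the directional derivative is $k(M+M^\top)$. Here $M=N\circ(KK'^\top)/p$, $N=\Gamma^{\circ(k-1)}$, and $K'$ is an independent copy of $K$. Given $K$, the matrix $M$ is centered Gaussian with
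\[
\E MM^\top=\Gamma\circ N^2/p,\qquad\E M^\top M=\Sigma\circ(N\diag(\Gamma_{ii})N)/p.
\]
By (F1), both have norm at most $(\max_i\Gamma_{ii})^{2k-3}\|\Gamma\|^2/p$. The operator norm of a centered Gaussian matrix has $L^r$ norm at most $C_r\sqrt{\log\ell}$ times the square root of the larger of these two norms \cite[Theorem~4.1.1]{tropp}. Thus $\|\Gamma^{\circ k}-\E\Gamma^{\circ k}\|$ has $L^r$ norm $O(\rho^2\sqrt{\log\ell/p})$ for every fixed $r$. Markov's inequality finishes the proof.
\end{proof}

\section{Comparison of Chaos Matrices}\label{app:chaos}

\subsection{Definitions and Background}
Let $Z$ be a chaos matrix of degree $n$. After dividing by a constant, assume $\sum_\tau|\zeta_\tau|\le1$. Let $\cB=M_\ell(\Cc)\oplus M_\ell(\Cc)$ be the algebra of block-diagonal matrices, and set
\[
H=\frac1\sigma\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad\eta(M)=\E[HMH]\in\cB\quad(M\in\cB).
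\]
A single term with coefficient one has $\E ZZ^\top=\ell^{-1}\|V'\|_F^2V^\top V$, and similarly for $Z^\top Z$. The triangle inequality in $L^2$ then gives $\|\eta(I)\|\le1$.

We use the operator-valued semicircle law \cite{speicher,hrs}. For a completely positive $\eta$ with $\|\eta(I)\|\le1$, it is a positive $\cB$-valued measure $\mu$ on $[-2,2]$ with total mass $I$. Its $m$-th moment is the sum, over noncrossing pairings of $m$ points, of the corresponding nested products of $\eta$. Its Cauchy transform $G(z)=\int(z-t)^{-1}\mu(dt)$ is invertible and satisfies
\begin{equation}\label{eq:dyson}
G(z)^{-1}=z-\eta(G(z)),\qquad\operatorname{Im}z>0.
\end{equation}
The measure $\mu$ depends only on $\sigma$ and the covariances of $Z$.

Let $\cP_D$ denote the vector-valued polynomials in $g$ of degree at most $D$, with the $L^2$ norm. We write $\|\cdot\|_{(D)}$ for the norm of an operator restricted to $\cP_D$. The derivative $\partial_\alpha$ in the coordinate $g_\alpha$ is the annihilation operator. Its adjoint $\partial_\alpha^*=g_\alpha-\partial_\alpha$ is the creation operator. For an ordered tuple $\alpha$ of length $|\alpha|$, we write $\partial_\alpha$ and $\partial_\alpha^*$ for the products. For symmetric tensors $f,\hat f$ of orders $k,l$, the Wick ordering identities \cite[Chapter~13]{janson} read
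\begin{align}
I_k(f)&=\frac1{\sqrt{k!}}\sum_{s=0}^k\binom ks\sum_{|\alpha|=s,\ |\gamma|=k-s}f(\alpha,\gamma)\,\partial^*_\alpha\partial_\gamma,\label{eq:wick}\\
\Big(\sum_\gamma f(\gamma)\partial_\gamma\Big)\Big(\sum_\alpha\hat f(\alpha)\partial^*_\alpha\Big)&=\sum_{r=0}^{\min(k,l)}r!\binom kr\binom lr\sum_{|\epsilon|=r}\sum_{\alpha,\gamma}f(\epsilon,\gamma)\hat f(\epsilon,\alpha)\,\partial_\alpha^*\partial_\gamma.\label{eq:ccr}
\end{align}
In \eqref{eq:wick}, $I_k(f)$ acts by multiplication.

Let $T=(T_{\alpha\gamma})$ be a block matrix indexed by tuples of lengths $|\alpha|=s\le D$ and $|\gamma|=t$. Then
\begin{equation}\label{eq:fock}
\Big\|\sum_{\alpha,\gamma}T_{\alpha\gamma}\,\partial_\alpha^*\partial_\gamma\Big\|_{(D)}\le(2D)^{(s+t)/2}\|T\|.
\end{equation}
Indeed, the image of $\varphi\in\cP_D$ lies in $\cP_{2D}$, and its inner product with $\psi\in\cP_{2D}$ is $\sum_{\alpha,\gamma}\langle\partial_\alpha\psi,T_{\alpha\gamma}\partial_\gamma\varphi\rangle$. The Hermite expansion gives $\sum_\alpha\|\partial_\alpha\psi\|^2\le(2D)^s\|\psi\|^2$, and likewise for $\varphi$. We call $T$ the \emph{coefficient matrix} of the operator.

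\subsection{Approximate Toeplitz Relations}
Let $L$ be obtained from $H$ by keeping only the terms $s=k$ of \eqref{eq:wick} in each entry. Then $L^*$ consists of the terms $s=0$. The operator $L^*$ maps $\cP_D$ into itself and kills constants. For $D\ge n$, put
\[
\eps_D=\frac{\Theta_D^2\,\omega^2}{\sigma\sqrt\ell}.
\]

\begin{lemma}\label{lem:toeplitz}
For $M\in\cB$, and for every $2\ell\times2\ell$ matrix $\Psi$ of polynomials of degree at most $D$,
\begin{align}
\|H-L-L^*\|_{(D)}&\le\eps_D,\label{eq:T1}\\
\|L^*ML-\eta(M)\|_{(D)}&\le\eps_D\|M\|,\label{eq:T2}\\
\E\sum_{|\alpha|=1}|\Tr(\Psi\,\partial_\alpha H)|^2&\le4\eps_D^2\,\E\|\Psi\|_F^2.\label{eq:T3}
\end{align}
\end{lemma}

\begin{proof}
We treat the block $Z$; for $Z^\top$, exchange $V$ and $V'$. A tuple of indices of $E\otimes E'$ is a pair $(a,a')$ of tuples of indices of $E$ and $E'$. Tensor products below are understood up to permutations of rows and columns.

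\emph{Proof of \eqref{eq:T1}.} Take one term of $Z$, with matrices $V,V'$, and $1\le s\le k-1$ in \eqref{eq:wick}. The coefficient matrix has the entry $v_i(a,c)v'_j(a',c')$ in row $(i,a,a')$ and column $(j,c,c')$, where $|a|=s$. It equals $(V^{[k-s]})^\top\otimes V'^{[s]}$, so its norm is at most $\omega^2$. By \eqref{eq:fock} and $\sum_s\binom ks=2^k$, the total is at most $\Theta_D\omega^2/(\sigma\sqrt\ell)$.

\emph{Proof of \eqref{eq:T2}.} Let $C$ be the creation part of $Z$, and let $M$ now denote the relevant $\ell\times\ell$ block. The $(j,\hat\jmath)$ entry of $C^*MC$ is $\sum_{i,\hat\imath}M_{i\hat\imath}\,C_{ij}^*C_{\hat\imath\hat\jmath}$. Take a term $(k,V,V')$ in $C^*$ and a term $(l,\hat V,\hat V')$ in $C$, and apply \eqref{eq:ccr}. The contributions with $r=k=l$ add up to $\E Z^\top MZ$. For any other $r$, the coefficient matrix has, in row $(j,a,a')$ and column $(\hat\jmath,c,c')$, the entry
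\[
\Big[\sum_{i,\hat\imath}\sum_{|e|=r}M_{i\hat\imath}\,v_i(e,c)\,\hat v_{\hat\imath}(e,a)\Big]\cdot\Big[\sum_{|e'|=r}v'_j(e',c')\,\hat v'_{\hat\jmath}(e',a')\Big].
\]
It is therefore a tensor product of two matrices.

The first is $\hat V^{[l-r]}(I\otimes M^\top)(V^{[k-r]})^\top$. At least one of $k-r$ and $l-r$ is positive, so its norm is at most $\omega\sqrt\ell\,\|M\|$.

The second is $\sum_{e'}U_{e'}^\top\otimes\hat U_{e'}$, where $(U_{e'})_{c'j}=v'_j(e',c')$ and $\hat U_{e'}$ is defined likewise. This is the product of the block row $(U_{e'}^\top\otimes I)_{e'}$ and the block column $(I\otimes\hat U_{e'})_{e'}$. Since $\sum_{e'}U_{e'}^\top U_{e'}=V'^\top V'$, and likewise for $\hat U$, its norm is at most $\|V'\|\|\hat V'\|\le\sigma^2$.

Finally, $r!\le(2D)^r$ gives
\[
\sum_rr!\binom kr\binom lr(2D)^{(k+l)/2-r}\le(8D)^{(k+l)/2}.
\]
Apply \eqref{eq:fock}, sum over pairs of terms, and include the factor $1/(\sigma^2\ell)$. The result is at most $\Theta_D^2\,\omega\|M\|/\sqrt\ell\le\eps_D\|M\|$.

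\emph{Proof of \eqref{eq:T3}.} We have $\partial_\alpha I_k(f)=\sqrt k\,I_{k-1}(f(\alpha,\cdot))$. Expand the map $(\Psi_{ij})\mapsto(\sum_{i,j}\Psi_{ij}\,\partial_\alpha Z_{ij})_\alpha$ by \eqref{eq:wick}. In the part with $s$ creation operators, the rows are indexed by $\alpha$ and the $s$ created indices. Its coefficient matrix is $V^{[s+1]}\otimes V'^{[s+1]}$, of norm at most $\omega^2$. By \eqref{eq:fock} and $k2^{k-1}\le3^k$, the map has norm at most $\Theta_D\omega^2/\sqrt\ell$. Divide by $\sigma$ and add the two blocks of $H$.
\end{proof}

\begin{lemma}[Moments]\label{lem:moments}
If $\eps_D\le1/4$, then $\|H\|_{(D)}\le3$. If also $D\ge(m+1)n$, then for every deterministic matrix $N$,
\[
\Big\|\E H^m-\int t^m\mu(dt)\Big\|\le C_m\eps_D,\qquad\Var\Tr(NH^m)\le C_m\eps_D^2\|N\|_F^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:T2}, $\|L\|_{(D)}^2\le1+\eps_D$. The same bound holds for $L^*$, because $L^*$ preserves $\cP_D$. With \eqref{eq:T1}, this gives $\|H\|_{(D)}\le3$.

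The matrix $\E H^m$ is the compression of $H^m$ to the constants. Replace each $H$ by $L+L^*$ and expand into words. In each word, repeatedly replace a factor $L^*ML$ with $M\in\cB$ by $\eta(M)$. Each replacement costs at most $C_m\eps_D$. When no such factor remains, every $L$ stands to the left of every $L^*$. The compression of such a word vanishes unless neither letter occurs. The surviving words correspond to the noncrossing pairings and sum to $\int t^m\mu(dt)$.

For the variance, apply the Gaussian Poincar\'e inequality and \eqref{eq:T3} with $\Psi=\sum_{j=0}^{m-1}H^jNH^{m-1-j}$. On polynomial matrices of degree at most $D$, left multiplication by $H$ has norm at most $3$. By transposition, so does right multiplication. Hence $\E\|\Psi\|_F^2\le m^29^{m-1}\|N\|_F^2$.
\end{proof}

\subsection{Exclusion of Eigenvalues}
In this subsection we assume the hypotheses of Proposition~\ref{prop:chaos}(b), and write $n=n_\ell$, $q=q_\ell$, $D=D_\ell$. Then $\eps_D\le\ell^{-1/5}$ for large $\ell$. By Lemma~\ref{lem:moments}, $\E\Tr H^{2q}\le2\ell\,9^q$. Since $q/\log\ell\to\infty$, we get
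\begin{equation}\label{eq:norm}
\|H\|\le4\quad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:dichotomy}
Fix $\delta\in(0,1)$ and $x\in[-4,4]$. Put $\Lambda=\delta^{-2}+2$ and $y=\Lambda^{-7/2}/64<\delta$. The following hold w.o.p.
\begin{itemize}
\item[(a)] If $\|\mu([x-\delta,x+\delta])\|>y^2$, then $H$ has an eigenvalue within $2\delta$ of $x$.
\item[(b)] If $\|\mu([x-\delta,x+\delta])\|\le y^2$, then $H$ has no eigenvalue within $y$ of $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose a unit vector $\xi$ with $\xi^*\mu([x-\delta,x+\delta])\xi>y^2$. Let $f\ge0$ be continuous, equal to $1$ on $[x-\delta,x+\delta]$, and zero outside $[x-2\delta,x+2\delta]$. Fix a polynomial $P$ with $|P-f|\le y^2/4$ on $[-4,4]$. By Lemma~\ref{lem:moments} with $N=\xi\xi^*$, and by (F4), w.o.p.
\[
\xi^*P(H)\xi=\int P(t)\,\xi^*\mu(dt)\xi+o(1)\ge3y^2/4-o(1).
\]
If $H$ had no eigenvalue within $2\delta$ of $x$, then \eqref{eq:norm} would give $\|P(H)\|\le y^2/4$.

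(b) \emph{Step 1 (a lower bound on polynomials).} Let $z=x+\mathrm iy$ and $G=G(z)$, and set
\[
B=\int|z-t|^{-2}\mu(dt)=-\frac{\operatorname{Im}G}y,\qquad R=I+\eta(B).
\]
The hypothesis gives $\|B\|\le\delta^{-2}+1$, so $I\preceq R\preceq\Lambda I$. Taking imaginary parts in \eqref{eq:dyson} gives $B=G^*RG=GRG^*$. In particular, $\|G\|\le\Lambda^{1/2}$. For $\varphi\in\cP_D$ and large $\ell$, the relation \eqref{eq:T2} yields
\[
\|R^{1/2}GL\varphi\|^2=\langle\varphi,L^*BL\varphi\rangle\le\langle\varphi,(R-\tfrac12)\varphi\rangle\le\Big(1-\frac1{2\Lambda}\Big)\|R^{1/2}\varphi\|^2.
\]
Thus $\|R^{1/2}GLR^{-1/2}\|_{(D)}\le1-1/(4\Lambda)$. The same holds with $G^*$ in place of $G$. It therefore holds for the adjoint $R^{-1/2}L^*GR^{1/2}$, which preserves $\cP_D$. So both $I-GL$ and $I-L^*G$ are bounded below by $\Lambda^{-3/2}/4$ on $\cP_D$.

By \eqref{eq:dyson},
\[
(I-L^*G)\,G^{-1}(I-GL)=z-L-L^*+\big(L^*GL-\eta(G)\big).
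\]
The left side is bounded below by $\Lambda^{-7/2}/16=4y$ on $\cP_{D-n}$. By Lemma~\ref{lem:toeplitz}, the right side differs from $x-H$ by at most $y+o(1)$ on that space. For large $\ell$, we obtain
\begin{equation}\label{eq:lower}
\|(x-H)\varphi\|\ge2y\|\varphi\|\qquad(\varphi\in\cP_{D-n}).
\end{equation}

\emph{Step 2 (from polynomials to eigenvalues).} Let $T=x-H$. Apply \eqref{eq:lower} to the columns of $(I-T^2/100)^q$, which have degree at most $2qn\le D-n$. This gives
\[
\E\Tr\psi(T)\ge0,\qquad\psi(t)=(t^2-4y^2)(1-t^2/100)^{2q}.
\]
For $|t|\le y$ we have $\psi(t)\le-3y^2(1-y^2/100)^{2q}$. For all real $t$,
\[
\psi(t)\le100(1-4y^2/100)^{2q}+100(t/10)^{4q+2}.
\]
Since $\|T\|_{(D)}\le7$, we have $\E\Tr(T/10)^{4q+2}\le2\ell\,(0.7)^{4q}\le2\ell(1-4y^2/100)^{2q}$. Combining these bounds,
\[
\Pr\big(T\text{ has an eigenvalue in }[-y,y]\big)\le\frac{400\,\ell}{3y^2}\Big(\frac{1-4y^2/100}{1-y^2/100}\Big)^{2q}.
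\]
As $y$ is fixed and $q/\log\ell\to\infty$, this is smaller than every power of $\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chaos}}
(a) Suppose first that $\sigma$ is a constant. Then $\eps_D\to0$ for each fixed $D$. Apply Lemma~\ref{lem:moments} with $N=I/(2\ell)$, together with (F4). Each fixed moment of the empirical eigenvalue distribution of $H$ then differs by $o(1)$, w.o.p., from that of $(2\ell)^{-1}\Tr\mu$. The same holds for $\wt Z$, with the same $\mu$. Probability measures on $[-2,2]$ form a compact set and are determined by their moments. So the method of moments gives $\dist(Z,\wt Z)=o(1)$ w.o.p.

In general, let $J$ be the total number of terms in $Z$ and $\wt Z$, and fix $\sigma_0\ge1$. The matrix $\sum_\tau V_\tau^\top V_\tau$, summed over all these terms, has trace at most $J\ell$. Its spectral projection $P$ for $[0,\sigma_0^2]$ has corank at most $J\ell/\sigma_0^2$, and $\|V_\tau P\|\le\sigma_0$. Define $P'$ in the same way from the $V'_\tau$. Then $PZP'$ and $P\wt ZP'$ are chaos matrices with equal covariances and parameters $\sigma_0$ and $\max(\sigma_0,\omega)$. The first case and \eqref{eq:dist} give $\dist(Z,\wt Z)\le4J/\sigma_0^2+o(1)$ w.o.p. Since $\sigma_0$ is arbitrary, (a) follows.

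(b) The norm bound is \eqref{eq:norm}. Fix $\delta\in(0,1)$, take $y$ as in Lemma~\ref{lem:dichotomy}, and choose a finite $y$-net of $[-4,4]$. Let $\mathcal S$ be the set of net points $x$ with $\|\mu([x-\delta,x+\delta])\|>y^2$. By that lemma, w.o.p.\ every eigenvalue of $H$ lies within $y$ of $\mathcal S$, and every point of $\mathcal S$ lies within $2\delta$ of an eigenvalue. The same set $\mathcal S$ serves for $\wt Z$. Since the eigenvalues of $H$ are $\pm s_i(Z)/\sigma$, we conclude that $\dH(\sv(Z),\sv(\wt Z))\le4\delta\sigma$ w.o.p. \qed

\end{document}
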